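# Minimizing the sum of many generalized Rayleigh quotients: The exact gap of the fractional semidefinite relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum of a sum of $p$ real generalized Rayleigh quotients with positive definite data is compared with its linear fractional relaxation over the semidefinite cone, which is known to be tight for $p=2$. The worst-case ratio of the two values is shown to be exactly $p-1$ for all sufficiently large $p$ and for $2\le p\le5$, and to lie between $p-1$ and $2p-1$ for every $p\ge2$.

*Keywords:* Fractional programming; Semidefinite programming; Rayleigh quotient; Relaxation gap; Polarization inequality

## 1. Introduction

We study the sum-of-quadratic-ratios problem

$$(\mathrm{RQ}_p)\quad \min_{0\ne x\in\mathbb R^n}\ f(x):=\sum_{i=1}^p\frac{x^TA_ix}{x^TB_ix},\tag{1}$$

where $A_i\succ0$ and $B_i\succ0$. Replacing $xx^T$ by a positive semidefinite matrix gives the relaxation

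$$(\mathrm{FSDP}_p)\quad \min_{X\succeq0,\ \operatorname{tr}(X)=1}\ F(X):=\sum_{i=1}^p\frac{\operatorname{tr}(A_iX)}{\operatorname{tr}(B_iX)}.\tag{2}$$

Write $v(\cdot)$ for the optimal value. The *gap* $\Gamma_p$ is the supremum of $v(\mathrm{RQ}_p)/v(\mathrm{FSDP}_p)$ over all $n$ and all positive definite data.

The Rayleigh–Ritz theorem says that $\Gamma_1=1$. Sums of two quotients were studied by Zhang [14], and longer sums arise in multi-source total least squares [4]. Xia, Wang and Wang [13] gave a fully polynomial time approximation scheme for (2) when $p$ is fixed. They also proved $\Gamma_2=1$, using the rank-one decomposition of Sturm and Zhang [11]. That argument is specific to two quotients, and we know of no $p\ge3$ for which $\Gamma_p$ has been determined. Gaussian sampling gives the order of magnitude of related semidefinite gaps [6,8], but those analyses lose constant factors.

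The closest earlier results come from geometry. Martínez and Ortega-Moreno [7] proved the strong polarization conjecture: for unit vectors $u_1,\dots,u_p$, some unit vector $x$ satisfies $\sum_i(u_i^Tx)^{-2}\le p^2$. Weighted, matrix-valued and Gaussian extensions followed [5,1,9]. These results concern linear forms, which correspond to denominators of rank one in (1).

In this paper, we prove that there is an absolute constant $p_0$ such that

$$\Gamma_p=p-1\qquad\text{for all }p\ge p_0,$$

with no restriction on the dimension or on the spectra of the data. The equality also holds for $2\le p\le5$. For $6\le p<p_0$ we obtain only $p-1\le\Gamma_p\le2p-1$.

The result for large $p$ comes from a finer inequality. For a feasible $X$, put

$$\lambda_i=\sqrt{\operatorname{tr}(A_iX)/\operatorname{tr}(B_iX)},\qquad\text{so that}\quad F(X)=\sum_i\lambda_i^2.\tag{3}$$

If no $\lambda_i$ exceeds a small absolute fraction of $\sum_k\lambda_k$, then some $x$ in the range of $X$ satisfies

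$$f(x)\le\sum_{i\ne k}\lambda_i\lambda_k,\tag{4}$$

where the sum is over ordered pairs. The right-hand side is best possible for each such vector $\lambda$.

For denominators of rank one, the factor $p-1$ holds for every $p\ge2$, and this case can also be extracted from the identities in [7,1]. The difficulty lies in higher rank. Keeping only the leading eigenvector of each denominator can lose an unbounded factor, using all eigenvectors loses a factor of about two, and the extremal examples leave no room for any loss. We show that the rounding estimate has slack unless the data lie close to a plane. This slack pays for a Gaussian perturbation, mostly orthogonal to that plane, which recovers the contribution of the remaining eigenvectors.

Section 2 gives the lower bound. Section 3 constructs the rounding distribution and derives the bounds that do not need large $p$. Section 4 proves (4) and the main result, and Section 5 concludes.

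## 2. A planar lower bound

Two variables suffice to show that (4) cannot be improved.

**Theorem 2.1.** *Let $p\ge2$, $\lambda_1,\dots,\lambda_p>0$ and $\epsilon>0$. There are positive definite $2\times2$ matrices with $\operatorname{tr}(A_i)/\operatorname{tr}(B_i)=\lambda_i^2$ and $v(\mathrm{RQ}_p)\ge\sum_{i\ne k}\lambda_i\lambda_k-\epsilon$. In particular, $\Gamma_p\ge p-1$.*

**Proof.** Choose $\theta_1,\dots,\theta_p$ maximizing $\prod_{i<k}|\sin(\theta_i-\theta_k)|^{\lambda_i\lambda_k}$. These angles are distinct modulo $\pi$ and satisfy the Stieltjes equilibrium equations $\sum_{k\ne i}\lambda_k\cot(\theta_i-\theta_k)=0$. With $c_i=\cot(\theta-\theta_i)$, we have

$$c_ic_k+1=(c_i-c_k)\cot(\theta_i-\theta_k).$$

Hence $\sum_{i\ne k}\lambda_i\lambda_k(c_ic_k+1)=0$, that is,

$$\sum_i\lambda_i^2c_i^2=\Big(\sum_i\lambda_ic_i\Big)^2+\sum_{i\ne k}\lambda_i\lambda_k.\tag{5}$$

For $\tau>0$, define the matrices by their values at $x=(\cos\theta,\sin\theta)^T$:

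$$x^TA_ix=\lambda_i^2\big(\cos^2(\theta-\theta_i)+\tau\big),\qquad x^TB_ix=\sin^2(\theta-\theta_i)+\tau.$$

The trace ratios equal $\lambda_i^2$. Let $\tau\to0$ along a sequence on which the minimizing angles converge to some $\theta$. The lower limit of $v(\mathrm{RQ}_p)$ is at least the value of (5) at $\theta$, read as $+\infty$ at a pole. This proves the first claim. Taking $\lambda_i=1$ and $X=I/2$ gives the second. □

## 3. Rounding by commuting matrices

From now on, except in statements about $\Gamma_p$, the matrices $A_i,B_i$ need only be positive semidefinite. Fix $X\succeq0$ such that all $\operatorname{tr}(A_iX)$ and $\operatorname{tr}(B_iX)$ are positive, and define $\lambda_i$ by (3). Call $x$ *admissible* if it lies in the range of $X$ and no denominator vanishes at $x$.

Write $X=VV^T$ with $V\in\mathbb R^{n\times d}$ of rank $d$. After substituting $Vx$ for $x$ and rescaling the matrices, we may assume that $X=I_d$ and

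$$f(x)=\sum_i\lambda_i^2\,\frac{x^TA_ix}{x^TB_ix},\qquad \operatorname{tr}(A_i)=\operatorname{tr}(B_i)=1.\tag{6}$$

Take a finite system of unit vectors $u_k\in\mathbb R^d$, repetitions allowed, with weights $\omega_k>0$, and take a vector $z\in\mathbb R^d$. A set $S$ of indices is *independent* if the vectors $u_k$, $k\in S$, are linearly independent. Let $P_S$ be the orthogonal projector onto $\{u_k:k\in S\}^\perp$. Put $u_{S,k}=P_Su_k/\|P_Su_k\|$ if $P_Su_k\ne0$, and $u_{S,k}=0$ otherwise. We omit braces around singletons.

Consider a Euclidean space with an orthonormal basis $(e_S)$ indexed by the independent sets. For $a\in\mathbb R^d$, define a symmetric matrix $H(a)$ on this space by

$$H(a)_{S,S}=a^TP_Sz,\qquad H(a)_{S,S\cup k}=H(a)_{S\cup k,S}=\sqrt{\omega_k}\,a^Tu_{S,k}\quad(k\notin S),\tag{7}$$

with all other entries zero. These matrices are in the spirit of the commuting Hamiltonians of a hyperplane arrangement [12]. We verify directly what we need.

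**Lemma 3.1.** *The matrices $H(a)$, $a\in\mathbb R^d$, commute.*

**Proof.** We show that each entry of $H(a)H(b)$ is symmetric in $a,b$. This is clear on the diagonal. The $(S,S\cup k)$ entry is

$$\sqrt{\omega_k}\,\big[(a^TP_Sz)(b^Tu_{S,k})+(a^Tu_{S,k})(b^TP_{S\cup k}z)\big],$$

which is symmetric because $P_S=P_{S\cup k}+u_{S,k}u_{S,k}^T$.

Up to transposition, it remains to treat the entries $(S,S\cup\{k,l\})$ and $(S\cup k,S\cup l)$. Put $g=u_{S,k}$ and $h=u_{S,l}$. If $S\cup\{k,l\}$ is dependent, only the second entry exists. Then $g=\pm h$, and the entry is a multiple of $(a^Tg)(b^Tg)$.

Otherwise, let $J$ be the quarter turn of $\operatorname{span}(g,h)$ with $u_{S\cup k,l}=Jg$. Then $u_{S\cup l,k}=-Jh$. The two entries equal $\sqrt{\omega_k\omega_l}\,a^TNb$ with, respectively,

$$N=g(Jg)^T-h(Jh)^T,\qquad N=gh^T-(Jg)(Jh)^T.$$

In a plane, $yw^T-wy^T$ depends only on the signed area spanned by $y,w$. Hence both matrices $N$ are symmetric. □

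Since $H(a)$ is linear in $a$, there are an orthonormal basis $(\psi)$ and points $x_\psi\in\mathbb R^d$ such that $H(a)\psi=(a^Tx_\psi)\psi$ for all $a$. Let $\mu$ and $\nu_k$ be the probability measures that place the masses $(\psi^Te_\emptyset)^2$ and $(\psi^Te_k)^2$, respectively, at the points $x_\psi$. Our rounding draws $x$ from $\mu$.

**Lemma 3.2.** *For every $k$,*

$$\omega_k\,d\mu=(u_k^Tx)^2\,d\nu_k.\tag{8}$$

*The measure $\mu$ has mean $z$ and covariance $\sum_l\omega_lu_lu_l^T$. The measure $\nu_k$ has mean $P_kz$ and covariance*

$$M_k=\omega_ku_ku_k^T+\sum_{l\ne k}\omega_lu_{k,l}u_{k,l}^T.\tag{9}$$

**Proof.** By (7), $H(u_k)e_k=\sqrt{\omega_k}\,e_\emptyset$. Taking the inner product with $\psi$ and squaring gives (8). The first two moments of $a^Tx$ are $e_S^TH(a)e_S$ and $\|H(a)e_S\|^2$, with $S=\emptyset$ for $\mu$ and $S=\{k\}$ for $\nu_k$. They can be read off (7). □

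In particular, $u_k^Tx\ne0$ holds $\mu$-almost surely, and for every function $g\ge0$,

$$\omega_k\int\frac{g(x)}{(u_k^Tx)^2}\,d\mu\le\int g\,d\nu_k.\tag{10}$$

Expanding $H(a)e_\emptyset$ shows that $\mu$ is supported on the solutions of $x=z+\sum_k\omega_ku_k/(u_k^Tx)$. Averaging over these solutions goes back to Aomoto and Forrester [2], and for $z=0$ it is the method of [7]. The matrices (7) will also give us a fourth-moment bound and a small-ball estimate.

**Lemma 3.3.** *If the vectors $u_l$, $l\in L$, are orthonormal, then $\sum_{l\in L}u_{S,l}u_{S,l}^T\preceq(|S|+1)I$.*

**Proof.** Let $a$ be a unit vector in the range of $P_S$, and put $\gamma_l=1-\|P_Su_l\|^2$. Then $(1-\gamma_l)(a^Tu_{S,l})^2=(a^Tu_l)^2$, so $(a^Tu_{S,l})^2\le(a^Tu_l)^2+\gamma_l$. Sum over $l$ and use $\sum_l\gamma_l\le|S|$. □

**Theorem 3.4.** *(a) There is an admissible $x$ with*

$$f(x)\le2\Big(\sum_i\lambda_i\Big)^2-\sum_i\lambda_i^2\le(2p-1)F(X).$$

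*(b) Suppose that $p\ge2$ and every $B_i$ has rank one, or that $p\ge3$ and $\operatorname{rank}(X)\le2$. Then there is an admissible $x$ with $f(x)\le(p-1)F(X)$.*

**Proof.** We use (6) and take $z=0$.

(a) For each $i$, put an orthonormal eigenbasis of $B_i$ into the system, each vector with weight $\lambda_i$. If $u_k$ belongs to the $i$th basis, then (9) and Lemma 3.3 give $M_k\preceq(\lambda_i+2\sum_{j\ne i}\lambda_j)I$. If $\beta_k$ are the eigenvalues of $B_i$, convexity gives

$$\frac1{x^TB_ix}\le\sum_k\frac{\beta_k}{(u_k^Tx)^2}.\tag{11}$$

By (10), the $i$th term of $f$ has $\mu$-mean at most $\lambda_i(\lambda_i+2\sum_{j\ne i}\lambda_j)$. Summing proves the first inequality. The second follows from the Cauchy–Schwarz inequality.

(b) Use one leading eigenvector $u_i$ of each $B_i$, with weight $1$. Then

$$M_i\preceq u_iu_i^T+(p-1)P_i\preceq(p-1)I,$$

so $x^TA_ix/(u_i^Tx)^2$ has $\mu$-mean at most $p-1$. This settles the rank-one case, which includes $d=1$. If $d=2$, then $B_i$ is a convex combination of $u_iu_i^T$ and $I/2$. Since $2x^TA_ix/\|x\|^2\le2\le p-1$, convexity completes the proof. □

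Rank reduction, as in [10], now settles small $p$.

**Corollary 3.5.** *We have $\Gamma_p\le2p-1$ for all $p$, and $\Gamma_p=p-1$ for $2\le p\le5$.*

**Proof.** The first claim follows from Theorem 3.4(a). For the second, take an optimal $X$ of least rank $d$ and pass to (6). Suppose that $d(d+1)/2>p$. Then some symmetric $Y\ne0$ satisfies $\operatorname{tr}(Y)=0$ and $\operatorname{tr}((A_i-B_i)Y)=0$ for $i<p$. On the bounded interval $\{t:I+tY\succeq0\}$, the first $p-1$ ratios are constant and the last is monotone. One endpoint therefore gives an optimal solution of smaller rank, a contradiction.

Thus $d=1$ if $p=2$, and $d\le2$ if $p\le5$. Apply Theorems 3.4(b) and 2.1. □

## 4. The exact gap for denominators of arbitrary rank

We now make $z$ random. Assume that the system is a union of orthonormal families, that the vectors in a family share one weight, and that these weights, counted once per family, sum to at most $1$. Let $z\sim N(0,\Theta)$ with $\Theta\preceq2I$, and average $\mu$ and $\nu_k$ over $z$.

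Relations (8) and (10) remain valid. By Lemmas 3.2 and 3.3, the second-moment matrices of $\mu$ and $\nu_k$ are at most $CI$. Here and below, $C$ denotes an absolute constant that may change from line to line.

**Lemma 4.1.** *For every $a\in\mathbb R^d$ and every Borel set $E$,*

$$\int_E(a^Tx)^2\,d\nu_k\le C\|a\|^2\,\nu_k(E)^{1/2}.$$

**Proof.** Let $\|a\|=1$. By the Cauchy–Schwarz inequality, it suffices to bound the fourth moment $\mathbb E\|H(a)^2e_k\|^2$. Write $H(a)=D+U+U^T$, where $D$ is diagonal and $U$ is the nonrandom part that raises $|S|$ by one. If $\xi$ is supported on sets of size $m$, Lemma 3.3 gives

$$\|U\xi\|^2\le(m+1)\sum_S\xi_S^2\sum_l\omega_l(a^Tu_{S,l})^2\le(m+1)^2\|\xi\|^2.$$

So $U+U^T$ has norm at most $C$ on vectors supported on sets of size at most two. Moreover, $\mathbb E\|D\xi\|^2\le2\|\xi\|^2$ for nonrandom $\xi$, and $\mathbb E\|D^2e_k\|^2\le12$. Expanding $H(a)^2e_k$ proves the bound. □

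The next lemma uses spectral averaging, a device from the theory of random operators; see [3].

**Lemma 4.2.** *Let $\Theta\succ0$, $T>0$ and $P_kw\ne0$. Then*

$$\nu_k\{|w^Tx|\le T\}\le\frac{CT\,(w^T\Theta^{-1}w)^{1/2}}{\|P_kw\|^2}.$$

**Proof.** Write $z=z'+tw$, where $t$ is independent of $z'$ and is Gaussian with variance $(w^T\Theta^{-1}w)^{-1}$. For fixed $z'$, we have $H(w)=H_0+tD$ with $D=\operatorname{Diag}(\|P_Sw\|^2)\succeq0$. The function

$$R(t)=e_k^T(H_0+tD-\mathrm iTI)^{-1}e_k$$

is bounded and analytic on $\operatorname{Im}t\le0$. For $s>0$ and $\xi=(H_0-\mathrm isD-\mathrm iTI)^{-1}e_k$,

$$\operatorname{Im}R(-\mathrm is)=\xi^*(sD+TI)\xi\ge s\|P_kw\|^2|R(-\mathrm is)|^2.$$

Hence $s|R(-\mathrm is)|\le\|P_kw\|^{-2}$. The Poisson formula yields

$$\int_{\mathbb R}\frac{s^2}{t^2+s^2}\operatorname{Im}R(t)\,dt\le\frac{\pi}{\|P_kw\|^2}.$$

For real $t$, $\operatorname{Im}R(t)$ is the conditional $\nu_k$-mean of $T/((w^Tx)^2+T^2)$ given $z$. It is therefore at least $1/(2T)$ times the conditional probability that $|w^Tx|\le T$. Let $s\to\infty$, bound the density of $t$ by its maximum, and average over $z'$. □

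We can now prove (4).

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $A_i,B_i,X\succeq0$, with $\operatorname{tr}(A_iX)>0$ and $\operatorname{tr}(B_iX)>0$ for all $i$. If the numbers (3) satisfy $\max_i\lambda_i\le c\sum_k\lambda_k$, then there is an admissible $x$ with*

$$f(x)\le\sum_{i\ne k}\lambda_i\lambda_k.$$

**Proof.** Use (6) and scale so that $\sum_i\lambda_i=1$. Then $\lambda_i\le c$. If $d=1$, then $f=\sum_i\lambda_i^2\le1-\sum_i\lambda_i^2$ for $c\le1/2$, as required. So let $d\ge2$.

We choose three small constants in the order $\eta,\delta,c$. The constants $C$ do not depend on them. By $o(1)$ we mean a quantity that tends to zero as $c\to0$ with $\eta,\delta$ fixed, uniformly in the data.

Let $1-\delta_i$ be the largest eigenvalue of $B_i$, and put

$$\mathcal I=\{i:\delta_i\le\delta\},\qquad\mathcal J=\{j:\delta_j>\delta\},\qquad\Lambda=\sum_{j\in\mathcal J}\lambda_j.$$

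For $i\in\mathcal I$, the system contains a leading eigenvector $u_i$ of $B_i$, with weight $\lambda_i$. For $j\in\mathcal J$, it contains an orthonormal eigenbasis of $B_j$, each vector with weight $\eta\lambda_j$.

For distinct $i,k\in\mathcal I$, define the slack $s_{ik}=1-u_{i,k}^TA_iu_{i,k}\in[0,1]$, and set

$$s_i=\Lambda+\sum_{k\in\mathcal I\setminus i}\lambda_ks_{ik},\qquad\Delta=\Lambda+\sum_{i\ne k\in\mathcal I}\lambda_i\lambda_ks_{ik}.$$

Then $\sum_{i\in\mathcal I}\lambda_is_i\le\Delta\le1$. We shall bound the total error by a small multiple of $\Delta$.

For $i\in\mathcal I$, let $a_i$ be a leading unit eigenvector of $A_i$, with eigenvalue $1-\epsilon_i$. Both $\epsilon_i$ and $u_i^TA_iu_i$ are at most $1$ and at most every $s_{ik}$. Also, $1-s_{ik}\le(a_i^Tu_{i,k})^2+\epsilon_i$. Since $1-\lambda_i\ge1/2$, it follows that

$$\epsilon_i\le2s_i,\qquad u_i^TA_iu_i\le2s_i,\qquad1-(a_i^Tu_{i,k})^2\le2s_{ik}.\tag{12}$$

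*Step 1: Small slack forces the data close to a plane.* We claim that there is an orthogonal projector $\Pi$ of rank two such that, with $Q=I-\Pi$ and $t_i=\|Qu_i\|^2+\|Qa_i\|^2$,

$$\sum_{i\in\mathcal I}\lambda_it_i\le C\Delta.\tag{13}$$

If $\Lambda>1/2$, any plane will do. Otherwise, for distinct $k,l\in\mathcal I$, consider a plane containing $u_k$ and $u_l$. For this plane, $t_k\le2s_{kl}$ by (12), and

$$t_i\le C(s_{ik}+s_{ki}+s_{kl})\qquad(i\in\mathcal I\setminus k).$$

The latter bound is trivial if $u_{k,i}$ or $u_{k,l}$ is zero, since then $s_{ki}=1$ or $s_{kl}=1$. If neither is zero, compare both with $a_k$. By (12), the sine of the angle between them is at most $\sqrt{2s_{ki}}+\sqrt{2s_{kl}}$. Every unit vector of $\operatorname{span}(u_k,u_{k,i})$, including $u_i$ and $u_{i,k}$, is within this distance of the plane $\operatorname{span}(u_k,u_{k,l})$. Finally, $a_i$ is within $\sqrt{2s_{ik}}$ of the line through $u_{i,k}$. This proves the bound.

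Multiply these bounds by $\lambda_i\lambda_k\lambda_l$ and sum. Since $\sum_{k\ne l\in\mathcal I}\lambda_k\lambda_l\ge1/4-c\ge1/8$, one of the planes satisfies (13).

Fix this plane and put $\zeta_i=s_i+t_i+\Delta$. Then

$$\sum_{i\in\mathcal I}\lambda_i\zeta_i\le C\Delta.\tag{14}$$

*Step 2: The perturbation and its cost.* Take

$$\Theta=\eta^2\Delta I+hQ,$$

where $h=1$ with probability $\eta^2$, and $h=\sqrt c$ otherwise. Write $\mu^h,\nu_k^h$ for the measures with $h$ fixed, and $\mu,\nu_k$ for their mixtures. For $c\le\eta^4$, the mean of $h$ is at most $2\eta^2$. Also, $\operatorname{tr}(A_iP_iQP_i)\le\epsilon_i+2t_i$. Thus (9), Lemma 3.3 and (12) give, for $i\in\mathcal I$,

$$\begin{aligned}\int x^TA_ix\,d\nu_i&\le\lambda_iu_i^TA_iu_i+\sum_{k\in\mathcal I\setminus i}\lambda_k(1-s_{ik})+2\eta\Lambda+\eta^2\Delta+2\eta^2(\epsilon_i+2t_i)\\&\le\sum_{k\in\mathcal I\setminus i}\lambda_k(1-s_{ik})+C\eta\zeta_i.\end{aligned}\tag{15}$$

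*Step 3: Denominators close to rank one.* We show that, for $i\in\mathcal I$,

$$\lambda_i\int\frac{x^TA_ix}{x^TB_ix}\,d\mu\le\int x^TA_ix\,d\nu_i+\eta\zeta_i.\tag{16}$$

The matrix $B_i$ is a convex combination of matrices $(1-\delta_i)u_iu_i^T+\delta_iww^T$ with unit $w\perp u_i$. By convexity, it suffices to prove (16) with one of these in the denominator, keeping the measures fixed.

Put $y=u_i^Tx$, $K=\eta^{-3}$ and $G=\{x:(w^Tx)^2\ge(K+1)y^2\}$. For $\delta\le1/K\le1/2$ and $y\ne0$,

$$\frac{y^2}{(1-\delta_i)y^2+\delta_i(w^Tx)^2}\le1+2\delta_i-\frac{K\delta_i}2\mathbf 1_G.$$

By (8), the left side of (16) is therefore at most

$$\int x^TA_ix\,d\nu_i+\delta_i\Big(C-\frac K2\int_Gx^TA_ix\,d\nu_i\Big).\tag{17}$$

Set $\zeta=\zeta_i+\sqrt c$. We claim that there is $\zeta_*>0$, depending only on $\eta$, such that $\zeta\le\zeta_*$ implies

$$\int_Gx^TA_ix\,d\nu_i^h\ge\frac12\quad\text{for at least one of the two values of }h.\tag{18}$$

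This claim proves (16). Indeed, if $\zeta\le\zeta_*$, the bracket in (17) is at most $C-1/(4\eta)$, which is negative for small $\eta$. If $\zeta>\zeta_*$ and $\sqrt c\le\zeta_*/2$, then $\zeta_i\ge\zeta_*/2$. In that case $C\delta\le\eta\zeta_i$ once $\delta$ is small enough in terms of $\eta$.

To prove the claim, write $a=a_i$ and $w=\phi a+b$ with $b\perp a$. By (9), (12) and Lemma 3.3,

$$a^TM_ia\ge1-C\zeta,\qquad b^TM_ib\le C\zeta,\qquad A_i\succeq(1-2\zeta)aa^T.$$

Also, $\int y^2d\nu_i^h=\lambda_i\le\zeta$ by (8). It is thus enough to make $\int_{G^c}(a^Tx)^2d\nu_i^h$ small for one value of $h$.

Suppose first that $|\phi|>\zeta^{1/4}$. Take $h=\sqrt c$, so that $\Theta\preceq\zeta I$. Outside $G$ we have $\phi^2(a^Tx)^2\le2(K+1)y^2+2(b^Tx)^2$. Hence

$$\int_{G^c}(a^Tx)^2\,d\nu_i^h\le CK\zeta^{1/2}.$$

Suppose next that $|\phi|\le\zeta^{1/4}$, and take $h=1$. By (12), the unit vectors $u_i,a,w$ have pairwise inner products of size at most $C\zeta^{1/4}$. Since $\Pi$ has rank two,

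$$\|\Pi u_i\|^2+\|\Pi a\|^2+\|\Pi w\|^2\le2+C\zeta^{1/4}.$$

The first two terms sum to $2-t_i$. So, for small $\zeta$, the Gaussian variable $w^Tz$ has variance at least $\|Qw\|^2\ge1/2$.

Given $z$, the variable $w^Tx$ has mean $w^Tz$ and variance $w^TM_iw\le C\zeta^{1/2}$. Put $T=\zeta^{1/8}$. Outside $G$, either $|w^Tx|\le T$ or $(K+1)y^2\ge T^2$. Chebyshev's inequality gives

$$\nu_i^1(G^c)\le\Pr\{|w^Tz|\le2T\}+\frac{C\zeta^{1/2}+(K+1)\zeta}{T^2}\le CK\zeta^{1/8}.$$

By Lemma 4.1, $\int_{G^c}(a^Tx)^2d\nu_i^1\le C\sqrt K\,\zeta^{1/16}$. In both cases (18) follows for small $\zeta_*$.

*Step 4: The remaining denominators.* We show that, for $j\in\mathcal J$,

$$\lambda_j\int\frac{x^TA_jx}{x^TB_jx}\,d\mu\le C\eta+o(1).\tag{19}$$

With $\mu^1$ in place of $\mu$, the left side is at most $C/\eta$ by (10) and (11). Since $h=1$ has probability $\eta^2$, it contributes at most $C\eta$.

Now let $h=\sqrt c$. Write $x^TB_jx=\sum_k\beta_ky_k^2$ with $y_k=u_k^Tx$. Then

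$$x^TB_jx\ge\frac12\sum_{k\ne l}\beta_k\beta_l(y_k^2+y_l^2),\qquad\sum_{k\ne l}\beta_k\beta_l=1-\sum_k\beta_k^2>\delta.$$

By convexity and the spectral decomposition of $A_j$, it suffices to prove that

$$\Phi(a):=\lambda_j\int\frac{(a^Tx)^2}{y_k^2+y_l^2}\,d\mu^h=o(1)$$

for every unit vector $a$ and any two distinct vectors $u_k,u_l$ of the $j$th basis.

Let $w$ minimize $\|\Pi w\|$ among the unit vectors of $L=\operatorname{span}(u_k,u_l)$, and put $\sigma=\|\Pi w\|$. After exchanging $k$ and $l$ if necessary, $\|P_kw\|^2\ge1/2$. Since $\Delta\ge\lambda_j$, we have $\Theta\succ0$ and

$$\kappa:=\frac{\lambda_j\sigma^2}{\eta^2\Delta}\le\frac{\sigma^2}{\eta^2},\qquad\lambda_j\,w^T\Theta^{-1}w\le\kappa+\sqrt c.$$

Fix a vector $b$ and $\tau>0$. Where $|w^Tx|>\tau\sqrt{\lambda_j}$, the denominator in $\Phi(b)$ is at least $\tau^2\lambda_j$. Elsewhere, bound it below by $y_k^2$ and apply (10), Lemma 4.1 and Lemma 4.2. This gives

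$$\Phi(b)\le\tau^{-2}\int(b^Tx)^2\,d\mu^h+\frac C\eta\|b\|^2\tau^{1/2}(\kappa+\sqrt c)^{1/4}.\tag{20}$$

Put $\epsilon=c^{1/100}$. If $\kappa\le\epsilon$, take $b=a$ and $\tau=\epsilon^{-1/4}$. Then $\Phi(a)\le C\epsilon^{1/2}+C\epsilon^{1/8}/\eta=o(1)$.

If $\kappa>\epsilon$, then $\sigma^2\ge\eta^2\epsilon$, and $\Delta\le c/(\eta^2\epsilon)\le\sqrt c$ for small $c$. In particular, $\Pi$ maps $L$ bijectively onto the range of $\Pi$. So $a=g+b$ with

$$g\in L,\qquad\Pi b=0,\qquad\|g\|\le1/\sigma,\qquad\|b\|\le2/\sigma.$$

Clearly $\Phi(g)\le c/\sigma^2$. By Lemma 3.2 and (13),

$$\int(b^Tx)^2\,d\mu^h\le\|b\|^2\Big(\eta^2\Delta+\sqrt c+\sum_{i\in\mathcal I}\lambda_it_i+\eta\Lambda\Big)\le C\sqrt c\,\|b\|^2.$$

Taking $\tau=c^{1/5}$ in (20), we obtain

$$\Phi(a)\le2\Phi(g)+2\Phi(b)\le C\eta^{-3/2}c^{1/10}\sigma^{-2}\le C\eta^{-7/2}c^{9/100}=o(1).$$

This proves (19).

*Step 5: Summation.* Multiply (15) and (16) by $\lambda_i$, and (19) by $\lambda_j$. Summing and using (14), we get

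$$\int f\,d\mu\le\sum_{i\ne k\in\mathcal I}\lambda_i\lambda_k-(\Delta-\Lambda)+(C\eta+o(1))\Delta.$$

The ordered pairs whose first index lies in $\mathcal J$ contribute at least $(1-c)\Lambda$ to $\sum_{i\ne k}\lambda_i\lambda_k$. Since $\Lambda\le\Delta$,

$$\int f\,d\mu\le\sum_{i\ne k}\lambda_i\lambda_k-\big(1-c-C\eta-o(1)\big)\Delta.$$

The bracket is positive when $\eta$, then $\delta$, then $c$ are small enough. The system contains a leading eigenvector of every $B_i$, so $\mu$-almost every $x$ is admissible. Some such $x$ satisfies the required bound. □

The case in which one $\lambda_i$ is comparatively large is covered by Theorem 3.4. This yields the main result.

**Theorem 4.4.** *Let $c$ be the constant of Theorem 4.3 and $p_0=\lceil2/c^2\rceil$. Then $\Gamma_p=p-1$ for all $p\ge p_0$.*

**Proof.** Let $X$ be optimal for $(\mathrm{FSDP}_p)$. If $\max_i\lambda_i\le c\sum_k\lambda_k$, Theorem 4.3 gives

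$$v(\mathrm{RQ}_p)\le\sum_{i\ne k}\lambda_i\lambda_k\le(p-1)F(X).$$

Otherwise $(\sum_k\lambda_k)^2\le F(X)/c^2$, and Theorem 3.4(a) gives

$$v(\mathrm{RQ}_p)\le(2/c^2-1)F(X)\le(p-1)F(X).$$

Theorem 2.1 supplies the matching lower bound. □

The result carries over to the maximization form used in [13,14]. Let $W_i$ be symmetric and $B_i\succ0$, and let $\tau_i$ be the largest generalized eigenvalue of $(W_i,B_i)$. Denote by $q$ the maximum of $\sum_ix^TW_ix/x^TB_ix$, and by $\bar q$ the value of its fractional semidefinite relaxation. Taking $A_i=(\tau_i+\epsilon)B_i-W_i$ and letting $\epsilon\to0$ gives

$$\sum_i\tau_i-q\le(p-1)\Big(\sum_i\tau_i-\bar q\Big)$$

for $2\le p\le5$ and for $p\ge p_0$.

## 5. Conclusions

The tightness of the fractional semidefinite relaxation for two quotients is the first case of the formula $\Gamma_p=p-1$. We have proved this formula for $2\le p\le5$ and for all sufficiently large $p$. In these cases the worst ratio is already approached with two variables.

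The constant $p_0$ given by the proof is very large, and we have not computed it. We conjecture that the formula also holds for $6\le p<p_0$. The matrices (7) can have exponential size, so our rounding is not a polynomial-time algorithm when $p$ is part of the input. Whether the factor $p-1$ can be attained from a given $X$ in polynomial time remains open.
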